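\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mB}{{\mathcal B}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mL}{{\mathcal L}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\cS}{\langle\mS\rangle}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Osc}{\operatorname{Osc}}

\title{The Proportional Scheduler in heavy traffic\\ and the Store-Forward delay formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

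\begin{abstract}
Walton calculated the equilibrium and the mean route delay of FIFO Store-Forward networks. He conjectured that his delay formula also holds for the Proportional Scheduler in heavy traffic. We study this limit for multi-hop FIFO networks with arbitrary fixed routes and an arbitrary scheduling polytope. The route arrival rates must have positive limits, but the constraints may saturate at different speeds.

With Poisson arrivals and exponential service, the stationary queue lengths and delays, scaled by the smallest slack, converge to linear images of one random vector. This vector has an exponential density on the cone generated by the bottleneck constraints. On this scale the Store-Forward formula is an upper bound, and it is exact on every route if and only if the bottleneck constraints are linearly independent. We give the corrected formula in general. In slotted time, under a moment condition and with a nonsingular limiting covariance, the limit is the equilibrium of a reflected Brownian motion. With one bottleneck and Poisson arrivals the formula must then be multiplied by an explicit factor in $[1/2,1)$, so the conjecture is false in slotted time.
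\end{abstract}

\section{Introduction}

In a switch network only certain combinations of queues can be served together. When packets make several hops, the standard way to stabilize such a network is BackPressure \cite{TE}, which keeps track of the route of each packet. The Proportional Scheduler \cite{Wa14,BDW} looks only at the total length of each queue, and packets can be served first-in first-out (FIFO). Bramson, D'Auria and Walton \cite{BDW} proved that it is nevertheless stable throughout the interior of the capacity region. Their theorem does not say how long packets wait.

Walton \cite{SF} approached this question through the Store-Forward allocation of Bonald and Prouti\`ere \cite{BP}, which resembles the Proportional Scheduler when queues are long. For FIFO Store-Forward networks he found the stationary distribution and the mean delay on each route, and he showed that queues with no resource pool in common are independent. He conjectured that the delay formula and the independence carry over to the Proportional Scheduler in heavy traffic. The purpose of this article is to obtain the corresponding theorems for the Proportional Scheduler itself.

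The closest heavy traffic results concern bandwidth sharing networks, where a job stays in one queue until it leaves. Kang, Kelly, Lee and Williams \cite{KKLW} found a diffusion limit with a product form equilibrium under a local traffic condition. Ye and Yao \cite{YY12} weakened that condition to one of full rank, and convergence of the stationary distributions was proved in \cite{STZ,YY16}. Phase-type job sizes are treated in \cite{VZZ,WMSY}, again under full rank. Kelly, Massouli\'e and Walton \cite{KMW} showed by example that the product form can fail without it. For multi-hop FIFO networks of Kelly type with \emph{fixed} service rates, diffusion limits are due to Bramson \cite{Br96,Br98} and Williams \cite{Wi98}.

We follow the state space collapse method of \cite{Br98,Wi98}. The main new difficulty is that the state records the order of packets while service rates depend on the state. The service rate of an almost empty queue can fluctuate quickly, and could pass oscillations from one route to another. We exclude this with a continuity estimate for proportional fairness that is uniform in the relative sizes of the queues.\\

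\noindent\emph{Outline of Results}\\
Theorem \ref{thm:cts} gives the heavy traffic limit of the stationary queue lengths and delays for the continuous time Proportional Scheduler, which has the same arrivals and service requirements as the Store-Forward network. We assume that every route has a positive limiting rate. We need no rank or local traffic condition, and the slacks of the constraints need not be comparable. Theorem \ref{thm:slot} treats slotted time, assuming a moment of order $p>2$ and a nonsingular limiting covariance.

Theorem \ref{thm:delay} gives the leading term of the mean delay in continuous time and shows exactly when it is the conjectured one. Corollary \ref{cor:slot} gives the correction in slotted time for a single bottleneck. Corollary \ref{cor:prod} proves the conjectured independence in continuous time for linearly independent bottlenecks. Last, we describe the property of the critical fluid model on which these results rest. The longer proofs are in the Appendix.

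\section{Queueing Network Notation}

Let $\mJ$ be a finite set of queues and $\mS\subset\bZ_+^\mJ$ a finite set of schedules, closed under decreasing components. Its convex hull is assumed to have nonempty interior, and is written
\[
\cS=\{s\in\bR_+^\mJ: A_l\cdot s\le 1,\ l\in\mL\}.
\]
The nonzero vectors $A_l\ge0$ are the rows of a matrix $A$ of arbitrary rank. We call $l$ a \emph{resource pool}; it contains queue $j$ if $A_{lj}>0$.

A route $r\in\mR$ is a finite sequence of queues $(j^r_1,\dots,j^r_{k_r})$, with repetitions allowed. There are finitely many routes and each queue lies on at least one. With $e_j$ the unit vectors, $w^r=\sum_i e_{j^r_i}$ counts the visits of route $r$ to each queue. A \emph{class} $k=(r,i)$ is a route together with a stage. Its queue is $j(k)=j^r_i$, and we write $k\in j$ if $j(k)=j$. The numbers of packets in class $k$, in queue $j$ and on route $r$ are $Q_k$, $Q_j$ and $Q_r$. We put $Q=(Q_j:j\in\mJ)$.

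Route arrival rates $a_r$ determine class rates $a_k=a_r$, a load vector $a=(a_j)=\sum_r a_rw^r$, and pool loads $a_l=A_l\cdot a$. We write $D_r$ for the end-to-end delay of a typical route $r$ packet in equilibrium. By \cite[Theorem 2 and Remark 1]{SF}, its mean under Store-Forward is
\begin{equation}\label{SFdelay}
\bar D^{SF}_r=\sum_{l\in\mL}\frac{A_l\cdot w^r}{1-a_l}.
\end{equation}

Throughout, $|\cdot|$ is the $\ell^1$ norm and $0\log0=0$. Positive constants $c,C$ may change from line to line, but do not depend on the heavy traffic parameter.

\section{The Proportional Scheduler}

\subsection{Continuous time and slotted networks}\label{sec:models}

For $q\in\bR_+^\mJ$, let $\sigma(q)$ maximize $\sum_jq_j\log s_j$ over $s\in\cS$, with $\sigma_j(q)=0$ when $q_j=0$. This defines $\sigma(q)$ uniquely, and scaling $q$ does not change it. In both models below, queues are FIFO and a served packet joins the back of the next queue on its route, or leaves. The state is the ordered list of classes at each queue.

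In the \emph{continuous time network}, routes have independent Poisson arrivals and queue $j$ completes a service at rate $\sigma_j(Q)$. This is the FIFO routed network of \cite{SF} with $\sigma$ in place of the Store-Forward allocation.

In the \emph{slotted network}, a random schedule is drawn in each slot. Its law depends only on the current state, and its mean solves the above optimization for $q=Q$. Each queue serves the scheduled number of packets, or all its packets if it has fewer. External arrivals then join. Simultaneous arrivals at a queue are ordered by any fixed rule that preserves the order within each class. The numbers of external arrivals are i.i.d.\ over slots, independent over routes, independent of the schedules drawn so far, and zero with positive probability.

\subsection{Heavy traffic and the bottleneck cone}

We consider networks indexed by a sequence $\eps\to0$, with rates $a_r^\eps$ and pool loads $a_l^\eps<1$. From now on $a$ denotes the limiting load. We assume that
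\begin{equation}\label{HT}
a^\eps_r\to a_r>0,\qquad \frac{1-a_l^\eps}{\eps}\to b_l\in(0,\infty],\qquad \mL^*:=\{l:b_l<\infty\}\ne\emptyset .
\end{equation}
The pools in $\mL^*$ are the \emph{bottlenecks}. Other pools may also saturate, but more slowly. If loads approach the boundary of $\cS$ in any manner with route rates bounded away from zero, then \eqref{HT} holds along subsequences with $\eps=\min_l(1-a^\eps_l)$.

In slotted time we also assume that the number of route $r$ arrivals per slot has variance tending to $v_r$, and a $p$th moment bounded in $\eps$ for some $p>2$. In continuous time $p>2$ may be chosen freely.

The \emph{bottleneck cone} is
\[
K=\Big\{\sum_{l\in\mL^*}x_lA_l: x_l\ge0\Big\}.
\]
Let $W$ be its span, $d=\dim W$, and $P$ the orthogonal projection onto $W$. By \eqref{HT}, $P(a-a^\eps)/\eps$ converges to the vector $\beta\in W$ with $\beta\cdot A_l=b_l$ for $l\in\mL^*$. In particular $\beta\cdot z\ge c|z|$ on $K$. Densities on $K$ are taken with respect to Lebesgue measure on $W$.

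\subsection{A reflected Brownian motion}

Define the matrix
\[
N=\sum_{r}a_r\sum_{1\le i\le i'\le k_r}e_{j^r_{i'}}e_{j^r_i}^\T .
\]
If each class $k$ holds $a_kz_{j(k)}$ packets, then $(Nz)_j$ is the number of services that these packets still need at queue $j$. We have
\begin{equation}\label{sym}
N+N^\T=\sum_ra_rw^r(w^r)^\T+\operatorname{diag}(a_j),
\end{equation}
which is positive definite. Let $M$ be the restriction of $PN$ to $W$, and $R=M^{-1}$. Both have positive definite symmetric part.

Let $\nu_i\in W$ be the inward unit normals to the facets of $K$. By a semimartingale reflected Brownian motion (SRBM) with covariance $\Sigma$ we mean a continuous adapted $K$-valued process
\begin{equation}\label{SRBM}
Z(t)=Z(0)+R\Big(B(t)-\beta t+\sum_i\nu_iy_i(t)\Big).
\end{equation}
Here $B$ is a driftless Brownian motion in $W$ for the given filtration, with $B(0)=0$ and covariance $\Sigma$. Each $y_i$ is continuous, adapted and nondecreasing, starts at $0$, and increases only when $\nu_i\cdot Z=0$.

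\section{Calculations for the Proportional Scheduler}

We first state the limits of the stationary distributions. We then deduce the results on delay and on product form, and end with the fluid model.

\subsection{Stationary Distribution}

\begin{theorem}\label{thm:cts}
Assume \eqref{HT}. For small $\eps$ the continuous time network has a unique stationary distribution. Let $Z$ have density proportional to
\begin{equation}\label{dens}
e^{-\beta\cdot z},\qquad z\in K .
\end{equation}
Then, in equilibrium,
\begin{equation}\label{Qlim}
(\eps Q^\eps_k)_k\Rightarrow(a_kZ_{j(k)})_k
\end{equation}
with convergence of all moments. Moreover, for every route,
\begin{equation}\label{Dlim}
\eps D_r^\eps\Rightarrow w^r\cdot Z,\qquad \eps\,\bE D_r^\eps\to w^r\cdot\bE Z .
\end{equation}
\end{theorem}

Thus $Z_j$ is the scaled delay of one visit to queue $j$.

\begin{theorem}\label{thm:slot}
Consider the slotted network under \eqref{HT} and the moment assumptions above. Suppose that
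\[
\Sigma=\sum_rv_r(Pw^r)(Pw^r)^\T
\]
is nonsingular on $W$. Then the SRBM \eqref{SRBM} has a unique stationary distribution, and so does the network for small $\eps$. If $Z$ has the former distribution, then \eqref{Qlim} holds with convergence of moments of order less than $p/2$, and \eqref{Dlim} holds. If $\Sigma=\gamma(M+M^\T)$ for a scalar $\gamma>0$, then $Z/\gamma$ has density proportional to \eqref{dens}.
\end{theorem}

When all $v_r>0$, the matrix $\Sigma$ is nonsingular if $d=1$, or if every queue carries a one-hop route. Both theorems are proved in the Appendix.

\subsection{Delay}

Triangulate $K$ using its generators. That is, write it as a union of cones with disjoint interiors, each generated by a basis $(A_l:l\in\mB)$ of $W$ with $\mB\subset\mL^*$. Choose one of these bases at random, with probability proportional to
\[
|\det(A_l:l\in\mB)|\prod_{l\in\mB}b_l^{-1},
\]
where the determinant is taken in $W$. Put $\pi_l=\bP(l\in\mB)$, so that $0\le\pi_l\le1$ and $\sum_{l\in\mL^*}\pi_l=d$.

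\begin{theorem}\label{thm:delay}
For the continuous time network under \eqref{HT},
\[
\lim_{\eps\to0}\eps\,\bE D_r^\eps=\sum_{l\in\mL^*}\pi_l\frac{A_l\cdot w^r}{b_l}\ \le\ \lim_{\eps\to0}\eps\bar D_r^{SF},
\]
where $\bar D_r^{SF}$ is \eqref{SFdelay} at load $a^\eps$. Equality holds for all routes if and only if the rows $(A_l:l\in\mL^*)$ are linearly independent.
\end{theorem}

\begin{proof}
On the cone of a basis $\mB$, substitute $z=\sum_{l\in\mB}x_lA_l$. The Jacobian is the determinant above, and $\beta\cdot z=\sum_{l\in\mB}b_lx_l$. So \eqref{dens} is the law of
\begin{equation}\label{mix}
Z=\sum_{l\in\mB}X_lA_l ,
\end{equation}
where the $X_l$ are exponential with rates $b_l$, independent of each other and of $\mB$. The formula now follows from \eqref{Dlim}. The limit of $\eps\bar D_r^{SF}$ is the same sum with each $\pi_l$ replaced by $1$. Every pool has $A_l\cdot w^r>0$ for some $r$. Hence equality holds for all routes exactly when all $\pi_l=1$, that is, when $d=|\mL^*|$.
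\end{proof}

\begin{remark}
Suppose $A$ has full row rank, as is assumed in \cite[Section II]{SF}. Let the load approach the boundary in any manner with route rates bounded away from zero, and let $\eps$ be the smallest slack. Applying Theorem \ref{thm:delay} along subsequences gives
\[
\bE D_r^\eps=\bar D_r^{SF}+o(1/\eps).
\]
In continuous time, this proves the relation $\bE D_r^\eps\sim\bar D_r^{SF}$ conjectured in \cite[Remark 3]{SF} for every route through a pool whose slack is $O(\eps)$. For routes that avoid the bottlenecks we obtain only $\bE D_r^\eps=o(1/\eps)$.
\end{remark}

In slotted time the service of the bottlenecks contributes no noise to the limit. The resulting correction depends on the routes.

\begin{corollary}\label{cor:slot}
Consider the slotted network under \eqref{HT} and the moment assumptions, with $\mL^*=\{l\}$ and all $v_r>0$. Then $\eps\,\bE D^\eps_r\to\gamma\,A_l\cdot w^r/b_l$, where
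\[
\gamma=\frac{\sum_rv_r(A_l\cdot w^r)^2}{\sum_ra_r(A_l\cdot w^r)^2+\sum_ja_jA_{lj}^2}.
\]
For Poisson arrivals $1/2\le\gamma<1$. In that case $\bE D_r^\eps\sim\bar D_r^{SF}$ fails on every route through the bottleneck.
\end{corollary}

\begin{proof}
Since $d=1$, \eqref{sym} gives $\Sigma=\gamma(M+M^\T)$, and Theorem \ref{thm:slot} applies. For Poisson arrivals $v_r=a_r$, and
\[
0<\sum_ja_jA_{lj}^2=\sum_ra_r\sum_jw_j^rA_{lj}^2\le\sum_ra_r(A_l\cdot w^r)^2 .\qedhere
\]
\end{proof}

\subsection{Product Form Resource Pooling}

When the bottleneck rows are linearly independent, $\mB=\mL^*$ in \eqref{mix}. This gives the analogue of \cite[Theorem 3]{SF}.

\begin{corollary}\label{cor:prod}
Consider the continuous time network under \eqref{HT}, with linearly independent bottleneck rows. Then $Z_j=\sum_{l\in\mL^*}A_{lj}X_l$, where the $X_l$ are independent exponentials with rates $b_l$. In particular, if no bottleneck meets both of two sets of queues, their scaled queue length vectors are asymptotically independent.
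\end{corollary}

Under Store-Forward, non-neighbouring queues in a perfect interference graph are independent \cite[Corollary 2]{SF}. This does not carry over. Take the cycle on queues $1,2,3,4$, whose pools are its four edges, and any routes with $a_j^\eps=(1-\eps)/2$. Then
\[
K=\{z\ge0:z_1+z_3=z_2+z_4\},\qquad\beta\cdot z=z_1+z_3 .
\]
By Theorem \ref{thm:cts}, $Z_1+Z_3$ is Gamma distributed with shape $3$ and rate $1$, and $Z_1/(Z_1+Z_3)$ is an independent uniform variable. So $\bE Z_j=3/2$, where Store-Forward gives $2$, and $Z_1$ and $Z_3$ have correlation $-1/7$. With one-hop routes this is a grid network, for which the failure of product form is due to \cite{KMW}.

\subsection{The Critical Fluid Model and its Lyapunov function}

A \emph{fluid solution} on a time interval consists of nondecreasing Lipschitz functions $U_k(t)$, $S_k(t)$ and $\Gamma_k(x)$, $x\in\bR$. The first two are the amounts that have entered and left class $k$. The third is the amount of class $k$ among the first $x$ units to enter its queue. Write $U_j=\sum_{k\in j}U_k$ and $S_j=\sum_{k\in j}S_k$. We require $Q_k:=U_k-S_k\ge0$ and the following, with derivatives taken almost everywhere.
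\begin{description}
\item[F1.] $\sum_{k\in j}\Gamma_k(x)=x$, and $U_k=\Gamma_k(U_j)$ and $S_k=\Gamma_k(S_j)$ for $k\in j$.
\item[F2.] $U'_{(r,1)}=a_r$ and $U'_{(r,i+1)}=S'_{(r,i)}$.
\item[F3.] $(S_j')_j\in\cS$, and $S_j'=\sigma_j(Q)$ whenever $Q_j>0$.
\end{description}
All rates are bounded by a constant of the network. Let $K_0$ be the cone generated by the rows with $A_l\cdot a=1$. It contains $K$. As $a$ has positive components, $K_0$ is the normal cone of $\cS$ at $a$. For a cone $F$, we call $(Q_k)$ \emph{$F$-balanced} if $Q_k=a_kz_{j(k)}$ for all $k$ and some $z\in F$.

The entropy function suggested in \cite{SF} and used in \cite{BDW} combines those of Bramson \cite{Br96} and Massouli\'e \cite{Ma}. It is
\[
H(t)=G(Q(t))+\sum_j\int_{S_j(t)}^{U_j(t)}h_j(x)\,dx,
\]
where
\[
G(q)=\max_{s\in\cS}\sum_jq_j\log\frac{s_j}{a_j},\qquad h_j=\sum_{k\in j}\Gamma_k'\log\frac{a_j\Gamma_k'}{a_k}.
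\]
Both $G$ and $h_j$ are nonnegative, and $H\le C|Q|$. The next proposition is essentially the calculation of \cite{BDW}. We include a proof at critical load.

\begin{proposition}\label{prop:H}
Every fluid solution satisfies $H(t)+c\int_u^t|Q'|^2\le H(u)$ for $u\le t$.
\end{proposition}

At critical load $H$ vanishes on an unbounded set. It is also discontinuous under uniform convergence of solutions, because it involves $\Gamma_k'$. So the usual compactness argument does not show that $H$ becomes small. The following proposition takes its place.

\begin{proposition}\label{prop:rigid}
Suppose a fluid solution either starts with $Q=0$, or is defined on $(-\infty,0]$ with $Q$ bounded. Then $H\equiv0$ and $(Q_k(t))$ is $K_0$-balanced at all times.
\end{proposition}

Two questions remain outside our results. One is the slotted limit when $\Sigma$ is singular, where we prove only tightness (Lemma \ref{lem:tail}). The other is the large deviations conjecture of \cite{SF}.

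\appendix
\section{Additional Proofs}

We begin with the allocation $\sigma$ and the fluid model. We then prove state space collapse for individual sample paths, deduce tightness, and identify the limit. The two networks are treated together.

\subsection{Two properties of proportional fairness}

Put $\lambda_j(q)=q_j/\sigma_j(q)$ if $q_j>0$, and $\lambda_j(q)=0$ otherwise. The optimality condition for $\sigma(q)$ is
\begin{equation}\label{KKT}
\lambda(q)\cdot s\le|q|=\lambda(q)\cdot\sigma(q),\qquad s\in\cS .
\end{equation}
This condition is necessary and sufficient, so
\begin{equation}\label{zero}
G(q)=0\iff\sigma_j(q)=a_j\text{ whenever }q_j>0\iff(q_j/a_j)_j\in K_0 .
\end{equation}

\begin{lemma}\label{lem:cont}
Let $q,\tilde q\in\bR_+^\mJ$ with $q_j>0$.
\begin{enumerate}
\item[(i)] If $|\tilde q-q|\le\eta q_j$ and $\eta\le1/2$, then $|\sigma_j(\tilde q)/\sigma_j(q)-1|\le3\sqrt\eta$.
\item[(ii)] If $\tilde q=q+\eta\mathbf 1$ and $\eta>0$, then $\sigma_j(\tilde q)\ge\sigma_j(q)/(1+|\mJ|^{1/2})^2$.
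\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma,\lambda$ and $\tilde\sigma,\tilde\lambda$ for the values at $q$ and $\tilde q$. By \eqref{KKT},
\[
\sum_i\Big(\sqrt{\lambda_i\tilde\sigma_i}-\sqrt{\tilde\lambda_i\sigma_i}\Big)^2=\lambda\cdot\tilde\sigma+\tilde\lambda\cdot\sigma-2\sum_i\sqrt{q_i\tilde q_i}\le\sum_i\big(\sqrt{q_i}-\sqrt{\tilde q_i}\big)^2\le|q-\tilde q| .
\]
With $\rho=(\tilde\sigma_j/\sigma_j)^{1/2}$, the $j$th term gives $|\rho\sqrt{q_j}-\sqrt{\tilde q_j}/\rho|\le|q-\tilde q|^{1/2}$. In case (i) this implies $|\rho^2-1|\le\rho\sqrt\eta+\eta$, which forces $\rho\le2$ and gives the claim. In case (ii), $q_j\le\tilde q_j$ and $|q-\tilde q|\le|\mJ|\tilde q_j$. So either $\rho\ge1$ or $1/\rho\le1+|\mJ|^{1/2}$.
\end{proof}

In particular $\sigma_j$ is continuous on $\{q_j>0\}$, so locally uniform limits of fluid solutions are fluid solutions. The function $G$ is also continuous. It is lower semicontinuous as a supremum of linear functions. It is upper semicontinuous because, as $q^n\to q$, the terms $q_j^n\log(\sigma_j(q^n)/a_j)$ converge when $q_j>0$ and are at most $Cq_j^n$ otherwise.

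The next lemma is a version of \cite[Lemma 2]{YY12} that needs no rank condition.

\begin{lemma}\label{lem:face}
If $q^n\to q=(a_jz_j)_j$ with $z\in K_0$, then $z\cdot\sigma(q^n)=z\cdot a$ for all large $n$.
\end{lemma}

\begin{proof}
If $z_j>0$, then $\lambda_j(q^n)\to z_j$ by \eqref{zero} and continuity. Also $\lambda(q^n)\cdot a\le|q^n|\to z\cdot a$. As all $a_j>0$, the remaining components of $\lambda(q^n)$ tend to zero. So $\lambda(q^n)\to z$. Since $\cS$ has finitely many vertices, for large $n$ every maximizer of $\lambda(q^n)\cdot s$ over $\cS$ also maximizes $z\cdot s$. By \eqref{KKT} this applies to $\sigma(q^n)$, and the maximum of $z\cdot s$ is $z\cdot a$.
\end{proof}

\subsection{The fluid model}

\begin{proof}[Proof of Proposition \ref{prop:H}]
On the open orthant, $G$ is convex with the continuous subgradient $(\log(\sigma_j/a_j))_j$, so it is continuously differentiable there. Also $Q_j'=0$ almost everywhere on $\{Q_j=0\}$. Hence $G(Q+\eta\mathbf1)$ has derivative
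\[
\sum_{j:Q_j>0}\big(U_j'-\sigma_j(Q)\big)\log\frac{\sigma_j(Q+\eta\mathbf1)}{a_j}.
\]
By Lemma \ref{lem:cont}(ii) and the boundedness of $\sigma_j\log\sigma_j$, this is bounded above uniformly in $\eta$. Letting $\eta\to0$, Fatou's lemma gives
\begin{equation}\label{dG}
G(Q(t))-G(Q(u))\le\int_u^t\sum_{j:Q_j>0}(U_j'-S_j')\log\frac{S_j'}{a_j}.
\end{equation}
By F1 and the chain rule, almost everywhere
\begin{equation}\label{flux}
h_j(U_j)U_j'=\sum_{k\in j}U_k'\log\frac{U_k'}{a_k}-U_j'\log\frac{U_j'}{a_j},
\end{equation}
and likewise for $S$. By F2 the class terms telescope along each route. Write $S_r'$ for the output rate of the last class of route $r$. The second term of $H$ then has derivative
\[
-\sum_rS_r'\log\frac{S_r'}{a_r}-\sum_{j:Q_j>0}\Big(U_j'\log\frac{U_j'}{a_j}-S_j'\log\frac{S_j'}{a_j}\Big).
\]
Add its integral to \eqref{dG}, and use $\sum_j(U_j'-S_j')=\sum_r(a_r-S_r')$. With $\psi(x,y)=x\log(x/y)-x+y$, we obtain
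\[
H(t)-H(u)\le-\int_u^t\Big(\sum_r\psi(S_r',a_r)+\sum_{j:Q_j>0}\psi(U_j',S_j')\Big).
\]
Finally, $\psi(x,y)\ge c(x-y)^2$ for bounded $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
If $H(t)=0$, then $G(Q(t))=0$ and $\Gamma_k'=a_k/a_j$ almost everywhere on $[S_j(t),U_j(t)]$. By \eqref{zero} the state is $K_0$-balanced. So it suffices to prove $H\equiv0$. For a solution that starts with $Q=0$, this follows from Proposition \ref{prop:H}.

Now take a bounded solution on $(-\infty,0]$. As $H$ is nonincreasing and nonnegative, we need only show that $H(-n)\to0$ along a subsequence. Shift time $-n$ to time $0$, and translate $U,S,\Gamma$ so that $S_k(0)=\Gamma_k(0)=0$. Denote the result by a superscript $n$. Proposition \ref{prop:H} gives $\int_{-\infty}^0|Q'|^2<\infty$. Therefore
\begin{equation}\label{small}
\int_I|(Q^n)'|\to0\qquad\text{for every bounded interval }I .
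\end{equation}
Along a subsequence, the shifted solutions converge locally uniformly to a fluid solution $(\bar U,\bar S,\bar\Gamma)$ on $\bR$ whose queue vector is a constant $q$.

\emph{Step 1: the limit.} Put $z=\lambda(q)$. If $q_j>0$, then $\bar S_j'=\sigma_j(q)$, so $\bar S_j(t+z_j)=\bar U_j(t)$. This identity is trivial if $q_j=0$. By F1, $\bar S_k(t+z_j)=\bar U_k(t)$ for $k\in j$. Induction along each route gives $\bar U_k'=\bar S_k'=a_k$. Hence $G(q)=0$ by \eqref{zero}, and
\[
\bar S_j(t)=a_jt,\qquad\bar U_j(t)=a_j(t+z_j).
\]

\emph{Step 2: fluid leaves a queue at nearly the rate at which it entered.} Fix $j$ and omit the superscript $n$. Let $\alpha(x)$ and $\omega(x)$ be the first times at which $U_j$ and $S_j$ reach $x$. As $n\to\infty$, they converge locally uniformly to $x/a_j-z_j$ and $x/a_j$. We claim that, for $x_1<x_2$,
\begin{equation}\label{match}
\int_{x_1}^{x_2}\big|U_j'(\alpha(x))-S_j'(\omega(x))\big|\,dx\to0 .
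\end{equation}
Let $I$ be a bounded open interval that contains all these times for large $n$. Fix $\theta>0$ and $0<\eta\le\theta/72$. Call $t\in I$ \emph{good} if all the time derivatives exist at $t$, if $U_j'(t)\ge2\theta$, and if
\[
|Q(t+u)-Q(t)|\le\eta u\qquad\text{whenever }u\ge0,\ t+u\in I .
\]
By \eqref{small} and the Hardy--Littlewood maximal inequality, the last condition fails on a set of measure $o(1)$. The image of a set of times under $U_j$ has measure at most the integral of $U_j'$ over that set. So the $x\in[x_1,x_2]$ for which $\alpha(x)$ is not good have measure at most $2\theta|I|+o(1)$.

Suppose $t=\alpha(x)$ is good. Then $|U_j'(t)-S_j'(t)|\le\eta$, and so $S_j'(t)\ge\theta$. If $Q_j(t)=0$, then $\omega(x)=t$. If $Q_j(t)>0$, consider $0\le u\le2Q_j(t)/\theta$ with $t+u\in I$. We have $|Q(t+u)-Q(t)|\le(2\eta/\theta)Q_j(t)$. By F3 and Lemma \ref{lem:cont}(i),
\[
|S_j'(t+u)/S_j'(t)-1|\le3\sqrt{2\eta/\theta}\le1/2 .
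\]
The service rate thus stays above $\theta/2$. Since $x-S_j(t)=Q_j(t)$, it follows that $\omega(x)-t\le2Q_j(t)/\theta$, and the last display applies at time $\omega(x)$. In both cases the integrand in \eqref{match} is at most $\eta+C\sqrt{\eta/\theta}$. It is bounded by $C$ for almost all other $x$. Letting $n\to\infty$, then $\eta\to0$, then $\theta\to0$ proves \eqref{match}.

\emph{Step 3: the class rates converge strongly.} For $k\in j$, F1 and a change of variables give
\[
\int_{\alpha(x_1)}^{\alpha(x_2)}(U_k')^2dt=\int_{x_1}^{x_2}\Gamma_k'(x)^2U_j'(\alpha(x))\,dx,\qquad
\int_{\omega(x_1)}^{\omega(x_2)}(S_k')^2dt=\int_{x_1}^{x_2}\Gamma_k'(x)^2S_j'(\omega(x))\,dx .
\]
As $0\le\Gamma_k'\le1$, the difference tends to zero by \eqref{match}. So if $\int_I(U_k')^2\to a_k^2|I|$ for every bounded interval $I$, the same holds for $S_k'$. The first class of a route has $U_k'=a_k$, and by F2 the property passes to all classes. Step 1 gives $\int_IU_k'\to a_k|I|$. Hence $U_k'\to a_k$ in $L^2(I)$.

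For large $n$ we have $U_j(-z_j-1)<0=S_j(0)$. Using \eqref{flux} and bounded convergence,
\[
0\le\int_{S_j(0)}^{U_j(0)}h_j\,dx\le\int_{-z_j-1}^0h_j(U_j)U_j'\,dt\to0 .
\]
Also $G(Q^n(0))\to G(q)=0$. Thus $H(-n)\to0$ along the subsequence.
\end{proof}

\subsection{Reflection in a cone}

Let $F$ be a cone generated by a nonempty set of rows with $A_l\cdot a=1$. Define $W_F,P_F,M_F,R_F$ and the normals $\nu_i$ as we did for $K$.

For every nonempty set $\mI$ of facets there are $c_i>0$ with
\begin{equation}\label{Scond}
\Big(\sum_{i\in\mI}c_i\nu_i\Big)\cdot R_F\nu_{i'}>0\qquad\text{for all }i'\in\mI .
\end{equation}
Otherwise Ville's theorem of the alternative gives $v=\sum_{i\in\mI}x_i\nu_i$, with $x\ge0$ and $x\ne0$, such that $\nu_i\cdot R_Fv\le0$ for all $i\in\mI$. Then $v\cdot R_Fv\le0$, so $v=0$. This is impossible, because $v$ has positive inner product with any point in the relative interior of $F$. The same argument proves \eqref{Scond} for $R_F^\T$.

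Let $\phi$ be a $W_F$-valued path, right-continuous with left limits. We call $(z,y)$ a \emph{$\delta$-solution driven by $\phi$} if $z$ takes values in $W_F$, each $y_i$ is continuous and nondecreasing, and
\[
z-\phi-\sum_iR_F\nu_iy_i\ \text{ is constant},\qquad\nu_i\cdot z\ge-\delta,\qquad\int\mathbf 1\{\nu_i\cdot z>\delta\}\,dy_i=0 .
\]
The next lemma is the oscillation inequality of \cite{DW,KW}. We give the usual induction, since we need a bound that is linear and global.

\begin{lemma}\label{lem:osc}
On any interval $[u,t]$, a $\delta$-solution satisfies $\Osc(z)+\sum_i\Osc(y_i)\le C(\Osc(\phi)+\delta)$.
\end{lemma}

\begin{proof}
We may take $\delta>0$. Put $\Delta=\Osc(\phi)+\delta$. We use induction on the set $\mI$ of indices for which $y_i$ is not constant, the empty case being trivial. Let $C_0$ be a constant valid for all proper subsets of $\mI$. Let $\tau$ be the infimum of the times at which $\nu_i\cdot z>(C_0+2)\Delta$ for some $i\in\mI$, with $\tau=t$ if there are none.

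Before $\tau$ we have $|\nu_i\cdot z|\le(C_0+2)\Delta$ for all $i\in\mI$. Taking the inner product with the vector in \eqref{Scond} shows that $\sum_i(y_i(\tau)-y_i(u))\le C\Delta$. If $\tau<t$, some $i\in\mI$ has $\nu_i\cdot z(\tau)\ge(C_0+2)\Delta$. This $y_i$ stays constant until $\nu_i\cdot z\le\delta$. Up to and including that time, the induction hypothesis gives $\nu_i\cdot z\ge2\Delta>\delta$. So $y_i$ is constant on $[\tau,t]$, and the induction hypothesis applies there. This bounds the oscillation of $y$, and hence that of $z$.
\end{proof}

Consequently, suppose bounded $\delta_n$-solutions are driven by paths that converge locally uniformly to a continuous path, and $\delta_n\to0$. By Lemma \ref{lem:osc} and the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a continuous $0$-solution, after subtracting constants from $y$.

\begin{lemma}\label{lem:drift}
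Let $\beta_F\in W_F$ satisfy $\beta_F\cdot z\ge0$ on $F$. For a $0$-solution driven by $-R_F\beta_Ft$, the function $g=\beta_F\cdot z$ is Lipschitz and nonincreasing. Moreover $g'\le-c(g/|z|)^2$ almost everywhere on $\{z\ne0\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:osc}, $z$ and $y$ are Lipschitz, and $M_Fz'=-\beta_F+\sum_i\nu_iy_i'$. Almost everywhere on $\{y_i'>0\}$ we have $\nu_i\cdot z=0$, and hence $\nu_i\cdot z'=0$. Taking inner products with $z'$ and with $z$ gives
\[
g'=-z'\cdot M_Fz'\le-c|z'|^2,\qquad g=-z\cdot M_Fz'\le C|z||z'| .\qedhere
\]
\end{proof}

\subsection{State space collapse}

We return to the stochastic networks, extending slotted paths to be constant within slots. Let $\Lambda_r(t)$ count external arrivals, and let $S(t)=(S_j(t))_j$ count services. In continuous time put $s(t)=\sigma(Q(t))$. In slotted time let $s(t)$ be the conditional mean of the vector served in the current slot. In both cases $s(t)\in\cS$, and $s_j(t)=\sigma_j(Q(t))$ whenever $Q_j(t)$ is at least the largest component of a schedule.

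Let the \emph{noise} $\xi(t)$ have components $\Lambda_r(t)-a_r^\eps t$ and $S_j(t)-\int_0^ts_j$. These are martingales (at integer times, in the slotted case). By Burkholder's inequality, uniformly in $\eps$ and in the initial state,
\begin{equation}\label{BDG}
\bE\sup_{u\le t}|\xi(u)|^p\le Ct^{p/2},\qquad t\ge1 .
\end{equation}

Let $V_j(t)$ be the number of services at queue $j$ still needed by the packets in the network. It is a linear function of $(Q_k(t))$, and
\begin{equation}\label{V}
V(t)=V(0)+\sum_rw^r\Lambda_r(t)-S(t).
\end{equation}
Put
\[
\zeta(t)=\sum_rw^r(\Lambda_r(t)-a_r^\eps t)-\Big(S(t)-\int_0^ts\Big),\qquad Z_F=R_FP_FV .
\]
For $s\in\cS$ and $z\in F$ we have $z\cdot(a-s)\ge0$. So $P_F(a-s)$ is a nonnegative combination of the $\nu_i$. Fix one such combination for each of the countably many values of $s(t)$, and let $y_i(t)$ be the time integral of its $i$th coefficient. Then \eqref{V} becomes
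\begin{equation}\label{ZF}
Z_F(t)=Z_F(0)+R_FP_F\big(\zeta(t)-(a-a^\eps)t\big)+\sum_iR_F\nu_iy_i(t).
\end{equation}
At an $F$-balanced state $Q_k=a_kz_{j(k)}$ we have $V=Nz$, and so $Z_F=z$.

The next two lemmas are deterministic. Consider sample paths of networks with parameters $\eps_n\to0$, together with scales $m_n\to\infty$ and horizons $\tau_n$. Call the sequence \emph{regular} if
\begin{enumerate}
\item[(a)] $\sup_{t\le\tau_n}|Q^n(t)|=O(m_n)$;
\item[(b)] whenever $\ell_n=o(m_n/\eps_n)$, the oscillation of $\xi^n$ over subintervals of $[0,\tau_n]$ of length at most $\ell_n$ is uniformly $o(m_n)$.
\end{enumerate}
Say that it \emph{collapses to $F$ on} intervals $I_n\subset[0,\tau_n]$ if, for all $t_n\in I_n$, every limit point of $(Q^n_k(t_n)/m_n)_k$ is $F$-balanced.

\begin{lemma}\label{lem:compl}
Suppose a regular sequence collapses to $F$ on $I_n$. Then there are $\delta_n=o(m_n)$ such that, on $I_n$, we have $|Q_k^n-a_k(Z^n_F)_{j(k)}|\le\delta_n$ and \eqref{ZF} is a $\delta_n$-solution.
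\end{lemma}

\begin{proof}
It suffices to prove this for large $n$ with $\delta m_n$ in place of $\delta_n$, for each fixed $\delta>0$. If it fails at times $t_n$, pass to a subsequence with $Q_k^n(t_n)/m_n\to a_kz_{j(k)}$, where $z\in F$. Then $Z_F^n(t_n)/m_n\to z$. So the only possible failure is that, for some $i$ and infinitely many $n$, the $i$th coefficient of $P_F(a-s^n(t_n))$ is positive although $\nu_i\cdot z\ge\delta$. This implies $z\cdot(a-s^n(t_n))>0$. But $Q_j^n(t_n)\to\infty$ when $z_j>0$. By Lemma \ref{lem:face}, $z\cdot s^n(t_n)=z\cdot\sigma(Q^n(t_n))=z\cdot a$ for large $n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ssc}
A regular sequence collapses to $K$ on $[\theta m_n/\eps_n,\tau_n]$ for every $\theta>0$. If $|Q^n(0)|=o(m_n)$, it collapses to $K$ on $[0,\tau_n]$.
\end{lemma}

\begin{proof}
We prove both assertions with $K_0$ in place of $K$, and then shrink the cone. Since they concern limit points, we may pass to subsequences. Let $t_n$ lie in the stated interval.

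List the packets of queue $j$ in order of entry, starting with those initially present. Let $\Gamma_k(x)$ count class $k$ among the first $x$. Interpolate linearly, and use slope $a_k/a_j$ outside the list. The counts $U_k$ of entries, including initial packets, and $S_k$ of services then satisfy F1 exactly. Shift $t_n$ to time $0$, translate so that $S_k(0)=\Gamma_k(0)=0$, and divide time and space by $m_n$.

As $m_n=o(m_n/\eps_n)$, condition (b) makes the noise vanish on bounded time intervals. So a subsequence converges locally uniformly, on nonpositive times, to Lipschitz functions satisfying F1 and F2. They satisfy F3 because $\sigma_j$ is continuous on $\{q_j>0\}$. By (a) the limiting queues are bounded. Either the limit is defined on $(-\infty,0]$, or $t_n/m_n$ stays bounded. The latter occurs only in the second assertion, and then the limit starts with $Q=0$. By Proposition \ref{prop:rigid}, its state at time $0$ is $K_0$-balanced.

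Now suppose both assertions hold for a cone $F\ne K$ whose generators include the bottleneck rows. Some generator is not a bottleneck, so $\rho_n=|P_F(a-a^{\eps_n})|$ satisfies $\rho_n/\eps_n\to\infty$. Along a subsequence, $P_F(a-a^{\eps_n})/\rho_n\to\beta_F\ne0$. For each generator,
\[
\beta_F\cdot A_l=\lim(1-a_l^{\eps_n})/\rho_n\ge0 .
\]
This is zero for $l\in\mL^*$, and positive for at least one generator. Thus $F'=\{z\in F:\beta_F\cdot z=0\}$ is generated by fewer rows, which still include the bottlenecks.

Consider $Z_F^n(t_n+tm_n/\rho_n)/m_n$ for $t\le0$. Since $m_n/\rho_n=o(m_n/\eps_n)$, the noise vanishes on bounded intervals. Lemma \ref{lem:compl} applies on these intervals, using $\theta/2$ for the first assertion. So a subsequence converges to a bounded $0$-solution $z$ driven by $-R_F\beta_Ft$. It either starts at $0$ or is defined on $(-\infty,0]$. Put $g=\beta_F\cdot z$ and apply Lemma \ref{lem:drift}. In the first case $g\equiv0$. In the second, $g'\le-cg^2$, so $g(0)\le1/(cT)$ for every $T>0$. In both cases $z(0)\in F'$. Thus the assertions hold for $F'$, and after finitely many steps we reach $K$.
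\end{proof}

\subsection{Tightness}

We pass from a pathwise bound to stationary moments, a strategy used for bandwidth sharing in \cite{YY16}.

\begin{lemma}\label{lem:contract}
There are $T,\delta,m_0,\eps_0>0$ such that the following holds for every sample path, when $\eps\le\eps_0$ and $m\ge m_0$. If $|Q(0)|\le m$ and $\sup_{t\le Tm/\eps}|\xi(t)|\le\delta m$, then $|Q(Tm/\eps)|\le m/2$.
\end{lemma}

\begin{proof}
We first show that there is $C_1$ such that, for all small $\eps$, all paths and all $\tau$,
\begin{equation}\label{path}
\sup_{t\le\tau}|Q(t)|\le C_1\Big(|Q(0)|+\sup_{t\le\tau}|\xi(t)|+\eps\tau+1\Big).
\end{equation}
Otherwise there are paths with $\eps_n\to0$ for which the bracket is $o(m_n)$, where $m_n$ is the left side. This sequence is regular, and by Lemma \ref{lem:ssc} it collapses to $K$ on $[0,\tau_n]$. Since $P(a-a^\eps)=O(\eps)$, the driving path in \eqref{ZF} for $F=K$ has oscillation $o(m_n)$. Lemmas \ref{lem:osc} and \ref{lem:compl} show that $Z_K^n$, and then $Q^n$, is uniformly $o(m_n)$. This contradicts the definition of $m_n$.

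Now fix $T>1$ and suppose that no $\delta,m_0,\eps_0$ will do. Take counterexamples with $\delta_n\to0$, $m_n\to\infty$ and $\eps_n\to0$. By \eqref{path} they form a regular sequence, and $|Q^n(m_n/\eps_n)|\le4C_1m_n$ for large $n$. By Lemmas \ref{lem:compl} and \ref{lem:ssc}, a subsequence of $Z_K^n(tm_n/\eps_n)/m_n$ converges on $[1,T]$ to a $0$-solution $z$ driven by $-R\beta t$. It has $z(T)\ne0$, and $\beta\cdot z(1)\le C_2$ with $C_2$ independent of $T$. Since $\beta\cdot z\ge c|z|$ on $K$, Lemma \ref{lem:drift} shows that $\beta\cdot z$ decreases at least at a fixed rate $c_2>0$ until it vanishes, and then stays at zero. This is a contradiction if $T>1+C_2/c_2$.
\end{proof}

\begin{lemma}\label{lem:tail}
For small $\eps$, each of the two networks has a unique stationary distribution. Under it, $\bP(\eps|Q|>x)\le Cx^{-p/2}$ for all $x\ge1$.
\end{lemma}

\begin{proof}
By \eqref{BDG}, the noise condition of Lemma \ref{lem:contract} fails with probability at most $C(\eps m)^{-p/2}$. Fix $\eps$ and start with $|Q(0)|=m$. Then $|Q(Tm/\eps)|/m$ is bounded in $L^2$, since $|Q(t)|\le m+\sum_r\Lambda_r(t)$. Hence $\bE|Q(Tm/\eps)|\le3m/4$ outside a finite set of states. This decrease is proportional to the time taken, so Foster's argument with state-dependent steps \cite{MT} bounds the mean hitting time of the finite set by a multiple of $m$. The empty state is accessible from every state. So there is a unique stationary distribution.

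Under that distribution, Lemma \ref{lem:contract} gives, for $m\ge1/\eps\ge m_0$,
\[
\bP(|Q|>m/2)\le\bP(|Q|>m)+C(\eps m)^{-p/2}.
\]
Apply this with $m=2^ix/\eps$ for $i\ge1$, and sum.
\end{proof}

\subsection{Proof of Theorems \ref{thm:cts} and \ref{thm:slot}}

In continuous time put $\Sigma=M+M^\T$, which is nonsingular. Run each network in equilibrium, and write $\hat X(t)=\eps X(t/\eps^2)$ for any process $X$.

\emph{Step 1: the noise.} By \eqref{BDG} and the Markov property, the processes $\hat\xi$ are tight with continuous limits, since $p>2$. We claim that $P\hat\zeta$ converges to a Brownian motion with covariance $\Sigma$.

In continuous time, the components of $\xi$ are compensated counting processes with no common jumps. By \eqref{V} and Lemma \ref{lem:tail}, $\eps^2S(t/\eps^2)\to at$ in probability. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} shows that $\hat\zeta$ has a Brownian limit with covariance \eqref{sym}. This proves the claim.

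In slotted time, the arrival part of $P\hat\zeta$ has the required limit by the same theorem. For the service part, fix $z_0$ in the relative interior of $K$. The vector $S(1)$ served in one slot lies in $\mS$, so $P(a-S(1))$ is bounded and lies in the dual cone of $K$. Therefore
\[
\bE|P(a-S(1))|^2\le C\,\bE\big[z_0\cdot(a-S(1))\big]=Cz_0\cdot(a-a^\eps)=O(\eps).
\]
Here $\bE S(1)=a^\eps$ by \eqref{V} and stationarity. The scaled and projected service martingale thus has second moment $O(\eps)$ on bounded intervals, and vanishes by Doob's inequality.

\emph{Step 2: limit points are stationary SRBMs.} By Lemma \ref{lem:tail}, the pairs $(\eps Q(0),\hat\xi)$ are tight. Along any convergent subsequence, realize the networks on one probability space so that these pairs converge almost surely. By \eqref{path}, almost every resulting sequence of paths is regular with $m_n=1/\eps_n$ and $\tau_n=T/\eps_n^2$, for every $T$. Apply Lemmas \ref{lem:compl} and \ref{lem:ssc}, and use stationarity to shift time by $\lceil\eps^{-2}\rceil$. We find that for all $\delta,T>0$, with probability tending to one,
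\begin{equation}\label{close}
\max_k\sup_{t\le T}\big|\hat Q_k(t)-a_k(\hat Z_K(t))_{j(k)}\big|\le\delta ,
\end{equation}
and $(\hat Z_K,\hat y)$ is a $\delta$-solution on $[0,T]$ driven by $R\big(P\hat\zeta(t)-tP(a-a^\eps)/\eps\big)$.

By Lemma \ref{lem:osc}, the triples $(\hat Z_K,P\hat\zeta,\hat y)$ are tight. Every limit $(Z,B,y)$ is continuous and satisfies the pathwise requirements of \eqref{SRBM}. Up to a uniform error $O(\eps)$, the process $P\hat\zeta$ is a martingale in a filtration to which the triple is adapted. By \eqref{BDG} it is uniformly integrable at each fixed time. So $B$ is a martingale, and hence a Brownian motion, in the filtration of $(Z,B,y)$. Thus $Z$ is an SRBM. It is stationary because the networks are.

\emph{Step 3: uniqueness.} We use the following result of Dai and Williams \cite[Theorem 1.3]{DW}. Take a convex polyhedron with nonempty interior, a constant reflection vector on each facet, a constant drift and a nonsingular covariance. For each set of facets with a common point, suppose that some positive combination of their normals has positive inner product with each of their reflection vectors. Suppose the same with normals and reflection vectors exchanged. Then from each starting point an SRBM exists and is unique in law, and these laws form a Feller continuous strong Markov process.

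In our case the hypotheses are \eqref{Scond} for $R$ and for $R^\T$. So the law of $Z(0)$ in Step 2 is a stationary distribution of this Markov process.

There is only one such distribution, by the following standard argument. Each $\nu_i\cdot Z$ is a continuous semimartingale whose quadratic variation is a positive multiple of $t$. By the occupation time formula it spends zero time at $0$, so a stationary distribution does not charge the boundary of $K$. From an interior point, the transition kernel dominates that of Brownian motion with drift killed at the boundary, which has a positive density in the interior. So every stationary distribution charges every subset of $K$ of positive Lebesgue measure, and no two are mutually singular. If there were two distinct ones, the normalized positive and negative parts of their difference would be stationary and mutually singular.

With \eqref{close}, this proves \eqref{Qlim} for $Z$ distributed as the stationary SRBM. Lemma \ref{lem:tail} gives convergence of moments of order less than $p/2$. In continuous time $p$ is arbitrary.

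\emph{Step 4: the density.} Suppose $\Sigma=\gamma(M+M^\T)$, so that $\gamma=1$ in continuous time. This is a skew symmetry condition of the kind in \cite{Wi87}. As $K$ need not be simplicial, we verify the density using soft reflection, in the spirit of \cite{OO}. For $\kappa\ge1$ and $z\in W$ put
\[
\Psi_\kappa(z)=\beta\cdot z+\kappa\sum_i\big((\nu_i\cdot z)^-\big)^2,\qquad\chi(z)=\max_i(\nu_i\cdot z)^- .
\]
Hoffman's bound $\operatorname{dist}(z,K)\le C\chi(z)$ gives $\Psi_\kappa(z)\ge c|z|-C\chi(z)+\kappa\chi(z)^2$. Let $\mu_\kappa$ be the probability measure with density proportional to $e^{-\Psi_\kappa/\gamma}$. By dominated convergence, $\mu_\kappa$ tends to the law $\mu$ with density proportional to $e^{-\beta\cdot z/\gamma}$ on $K$. The same bound gives $\int\chi^n\,d\mu_\kappa=O(\kappa^{-n/2})$ for each $n$.

Consider the equation
\[
dZ^\kappa=R\big(dB-\nabla\Psi_\kappa(Z^\kappa)\,dt\big),
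\]
whose coefficients are Lipschitz. Since $R\Sigma R^\T=\gamma(R+R^\T)$, its generator is
\[
\mathcal Af=\gamma\operatorname{div}(R\nabla f)-R\nabla\Psi_\kappa\cdot\nabla f .
\]
The adjoint maps $g$ to $\operatorname{div}\big(R(\gamma\nabla g+g\nabla\Psi_\kappa)\big)$, which vanishes for $g=e^{-\Psi_\kappa/\gamma}$. Thus $\int\mathcal Af\,d\mu_\kappa=0$ for smooth compactly supported $f$. As the martingale problem is well posed, $\mu_\kappa$ is stationary by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. Start $Z^\kappa$ from $\mu_\kappa$.

Take $f(z)=\sum_i((\nu_i\cdot z)^-)^3$. Then $|\nabla f|\le C\chi^2$ and $|\mathcal Af|\le C(\chi+\chi^2+\kappa\chi^3)$. It\^o's formula, Doob's inequality and stationarity give $\bE\sup_{t\le T}f(Z^\kappa(t))=O(\kappa^{-1/2})$ for each $T$. Put $y_i^\kappa(t)=2\kappa\int_0^t(\nu_i\cdot Z^\kappa)^-$. For every $\delta>0$, with probability tending to one, $(Z^\kappa,y^\kappa)$ is a $\delta$-solution on $[0,T]$ driven by $R(B(t)-\beta t)$. As in Step 2, any limit point is a stationary SRBM, and its marginal is $\mu$. By Step 3, $\mu$ is the law of $Z$ in \eqref{Qlim}.

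\emph{Step 5: delay.} Little's law gives $\bE D_r^\eps=\bE Q_r/a_r^\eps$. Since $p/2>1$, the convergence of means in \eqref{Dlim} follows from Step 3.

By time $t$, exactly $Q_r(0)+\Lambda_r(t)-Q_r(t)$ packets have left route $r$. In probability, uniformly for $u$ in bounded sets,
\[
\eps\Lambda_r(u/\eps)\to a_ru,\qquad\eps\big(Q_r(u/\eps)-Q_r(0)\big)\to0 .
\]
The second limit holds because, by Step 2, $\hat Q_r$ is tight with continuous limits. Packets leave a route in the order in which they entered it, and $\eps Q_r(0)$ is tight. So the delays of the packets arriving in $(0,\lceil1/\eps\rceil]$ all equal $Q_r(0)/a_r+o(1/\eps)$, uniformly in probability. The number of these packets, multiplied by $\eps$, tends to $a_r$ in $L^1$. Averaging a bounded Lipschitz function of their scaled delays shows that $\eps D_r^\eps$ has the same limit law as $\eps Q_r(0)/a_r$. By \eqref{Qlim}, this is the law of $w^r\cdot Z$. \qed

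\end{document}
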